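\documentclass[10pt]{amsart}
\usepackage{amsfonts,amssymb}

\def\al{\alpha}
\def\hal{\widehat{\alpha}}
\def\om{\Omega}
\def\pa{\partial}
\def\na{\nabla}
\def\R{\mathbb R}
\def\E{\mathcal E}
\def\T{\mathcal T}
\def\wtw{\widetilde{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[FETI-DP for Inclusions without Holes]{A FETI-DP Preconditioner for Planar High Contrast Inclusions without Holes, and Lower Bounds for Local Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the FETI-DP system, with vertex constraints only, of a composite finite element and discontinuous Galerkin (DG) discretization in two dimensions. The subdomain meshes need not match, but their sizes are comparable and some conforming mesh of that size resolves the coefficient. We replace the scaled Dirichlet preconditioner by one with a single block per edge. Suppose that the medium is a uniform matrix with more conductive homogeneous inclusions which are simply connected, uniformly Lipschitz, and separated in proportion to their size. Then the condition number is $O((1+\log(H/h))^2)$, for all conductivities and however the interfaces cut the inclusions. No edgewise scaling of the Dirichlet preconditioner, deluxe scaling included, has a contrast independent spectrum on this class. For general coefficients our bound involves an extension constant, and for inclusions with holes it excludes one eigenvalue per hole. Examples show that no local preconditioner improves on the linear dependence on that constant or on the number of excluded eigenvalues.
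\end{abstract}
\maketitle

\section{Introduction}

Let $\om\subset\R^2$ be a simply connected Lipschitz polygon, let $f\in L^2(\om)$, and let $\al$ be positive and piecewise constant. Our model problem is to find $u^*\in H^1_0(\om)$ with
\begin{equation}\label{model}
\int_\om\al\na u^*\cdot\na v\,dx=\int_\om fv\,dx\qquad\text{for all}\quad v\in H^1_0(\om).
\end{equation}
Du, Ma, Rahman and Xu~\cite{DMRX14} discretize~\eqref{model} by finite elements in $N$ subdomains with DG coupling between them, and apply the FETI-DP method of~\cite{DGS13}. Let $H$ be the subdomain size, $h$ the mesh size, $\ell:=1+\log(H/h)$, and $\chi$ the largest contrast of $\al$ in the layer of elements along the boundary of a subdomain. Their condition number bound is $C\chi(H/h)^2$, or $C\chi(H/h)\ell^2$ if $\al$ attains its minimum over each subdomain in that layer. For islands on the subdomain edges they observe growth linear in $\chi$, report that pointwise weights do not help, and ask for a way to remove this dependence. We study how far it can be removed while the FETI-DP system and its vertex coarse problem stay unchanged.

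Boundary layer estimates go back to Pechstein and Scheichl~\cite{PS08}. Robustness for some coefficients that vary along the interfaces is proved in~\cite{PS11,PSS13} from weighted Poincar\'e inequalities. Deluxe scaling was carried over to the present discretization in~\cite{DGS15}. When conductive channels cross several edges, the established remedy is a larger coarse space. It is obtained from local eigenvalue problems~\cite{MS07,KRR16,KCW16} or from the material distribution~\cite{BMN19,HKLW20}. There are also robust methods which solve problems on larger regions. The preconditioner of~\cite{GKK18} acts on whole inclusions. The recent method of Liang, Ma, Wu and Xu~\cite{LMWX26} attains $C\ell^2$ for two-valued coefficients by Neumann solves on whole connected unions of the cells that meet the conductive set.

We precondition by a matrix $M_*^{-1}$ with one block per edge, computed from the two adjacent subdomains. It uses no weights, no eigenvalue problems and no additional constraints. Under the mesh assumptions of Section~\ref{secDG}, Theorem~\ref{main} gives
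\[
\kappa(M_*^{-1}F)\le CX_0\,\ell^2,
\]
where $F$ is the FETI-DP operator and $X_0\in[1,\infty]$ is an extension constant of the sets $\{\al\le t\}$. Consider homogeneous inclusions which are more conductive than a uniform matrix. If they are simply connected, uniformly Lipschitz and separated in proportion to their size, then $X_0\le C$. Both the contrast and the power of $H/h$ then disappear, even if an inclusion runs through many subdomains. If the inclusions have $b$ holes in total, a contrast independent bound holds for all but $b$ eigenvalues. The preconditioner also satisfies both bounds of~\cite{DMRX14}, the second with one logarithm less.

Three examples on square partitions show the limits of such results (Theorem~\ref{lower}).
\begin{enumerate}
\item The form of the preconditioner has to change. For $k$ straight bars in a row of subdomains one has $X_0\le Ck^2$, but every edgewise scaling of the Dirichlet preconditioner leaves $kN/8$ eigenvalues that grow linearly with the contrast. An adaptive method built on that preconditioner needs as many additional constraints, whereas $M_*$ needs none.
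\item Holes cannot be overcome. With $b$ rings, the spectrum for every local preconditioner still has a spread proportional to the contrast after any $b-1$ eigenvalues are discarded.
\item For long bars of high contrast, every local preconditioner has condition number at least $cX_0$.
\end{enumerate}
Finally, for matching meshes and two-valued coefficients whose conductive part avoids $\pa\om$ and the subdomain vertices, we characterize the media that admit a contrast robust preconditioner with one block per edge (Theorem~\ref{dich}). The only obstruction is a closed loop of contacts through two different edges, and $M_*$ is robust whenever there is none. We do not treat three dimensions, and a factor $\ell^2$ remains between the upper bound and the third example.

The blocks of $M_*^{-1}$ are parallel sums~\cite{AD69} of Schur complements. Such matrices form one side of the adaptive eigenvalue problems that originate with Dohrmann and Pechstein; see~\cite{KRR16,KCW16}. Here they are the preconditioner itself. Our proof passes to stream functions, which replaces $\al$ by $1/\al$ and turns inclusions into perforations. This duality is classical~\cite{Ke64} and has been used for Schwarz methods in mixed form~\cite{EW92,EGLW12}. Extension constants are a standard tool for perforated domains~\cite{CS79}. The change of signs in our lower bounds is borrowed from the theory of optimal block scaling~\cite{ELS82}.

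Section~\ref{secDG} recalls the discretization, and Section~\ref{secFETI} defines the FETI-DP system and the preconditioners. The condition number estimate is proved in Section~\ref{secUp} and the lower bounds in Section~\ref{secLow}. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the penalty parameter and on the constants in the mesh assumptions. They do not depend on $N$, $H$, $h$ or $\al$. We write $x\simeq y$ if $cy\le x\le Cy$, and gradients are taken subdomain by subdomain.

\section{DG Discretization}\label{secDG}

The subdomains $\om_1,\dots,\om_N$ are shape regular triangles or convex quadrilaterals of diameter $\simeq H$, and they form a geometrically conforming partition. Each carries a shape regular, quasi-uniform triangulation $\T_h(\om_i)$ of size $h_i\simeq h\le H$, on whose elements $\al$ is constant. We make one further assumption.
\begin{itemize}
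\item[(A)] There is a conforming, shape regular, quasi-uniform triangulation $\T$ of $\om$, of size $\simeq h$, such that each $\tau\in\T$ lies in one subdomain and $\al$ has a constant value $\al_\tau$ on it.
\end{itemize}
The mesh $\T$ is used only in the analysis. Assumption (A) holds for every coefficient if the subdomain meshes match. For nonmatching meshes it holds, for instance, if $\al$ is given on a coarser conforming, shape regular, quasi-uniform mesh that resolves the subdomains.

Let $\underline\al_i$ and $\overline\al_i$ be the least and greatest values of $\al$ on the elements of $\T_h(\om_i)$ that touch $\pa\om_i$, so that $\chi=\max_i\overline\al_i/\underline\al_i$. Let $V_h(\om_i)$ be the continuous piecewise linear functions on $\T_h(\om_i)$, and put $V_h(\om):=\prod_iV_h(\om_i)$.

The set of interior subdomain edges is denoted by $\E$. For each $E\in\E$ we fix an order $(\om_i,\om_j)$ of the adjacent subdomains and orient $E$ with $\om_i$ on its left. We write $[u]:=u_i-u_j$, and $\omega_E$ for the interior of $\overline\om_i\cup\overline\om_j$. Let $h_E$ be the harmonic mean of $h_i$ and $h_j$, and let $\al_E$ be that of the two traces $\al_i,\al_j$ of $\al$. Then
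\begin{equation}\label{harm}
\min(\al_i,\al_j)\le\al_E\le2\min(\al_i,\al_j)\qquad\text{on }E.
\end{equation}

As in~\cite{DGS13,DMRX14}, subdomain $\om_i$ holds the unknowns $w_i=(u_i,(g_{iE})_E)$. Here $u_i\in V_h(\om_i)$, and $g_{iE}$ belongs to the trace space of the neighbor across $E$. The local symmetric form is given by
\[
a_i'(w_i,w_i):=\int_{\om_i}\al|\na u_i|^2+\sum_{E\subset\pa\om_i}\frac1{l_E}\int_E\al_E\Big(2\frac{\pa u_i}{\pa\nu_i}(g_{iE}-u_i)+\frac{\delta}{h_E}(g_{iE}-u_i)^2\Big),
\]
where $\nu_i$ is the outer normal and $l_E=2$ for $E\in\E$. On edges in $\pa\om$ we set $l_E=1$, $g_{iE}=0$, $\al_E=\al_i$ and $h_E=h_i$. The DG solution minimizes $\sum_i(\frac12a_i'(w_i,w_i)-\int_{\om_i}fu_i)$ subject to $g_{iE}=u_j$ and $g_{jE}=u_i$ on every $E\in\E$.

\begin{lemma}[{\cite[Lemma 2.1]{DMRX14}}]\label{coerc}
There is $\delta_0>0$ such that, for fixed $\delta\ge\delta_0$,
\[
a_i'(w_i,w_i)\simeq\int_{\om_i}\al|\na u_i|^2+\frac1h\sum_{E\subset\pa\om_i}\int_E\al_E(g_{iE}-u_i)^2 .
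\]
\end{lemma}

We fix such a $\delta$. The next lemma transfers functions between the two meshes on a subdomain.

\begin{lemma}\label{interp}
Let $u$ be continuous and piecewise linear on one of the meshes $\T_h(\om_i)$ and $\T|_{\om_i}$, and let $\Pi u$ be its nodal interpolant on the other. Then
\[
\int_{\om_i}\al|\na\Pi u|^2+\frac1h\int_{\pa\om_i}\al_i(u-\Pi u)^2\le C\int_{\om_i}\al|\na u|^2 .
\]
\end{lemma}
\begin{proof}
On a triangle $\tau$ of the second mesh, $|\na\Pi u|+h^{-1}|u-\Pi u|\le C\|\na u\|_{L^\infty(\tau)}$. The last norm is attained on a triangle $\tau'$ of the first mesh which meets $\tau$ in a set of positive area. The two triangles therefore have the same coefficient. Their areas are comparable, and each $\tau'$ occurs a bounded number of times. Now sum over $\tau$.
\end{proof}

\section{FETI-DP System and Preconditioners}\label{secFETI}

\subsection{FETI-DP Problem}
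Let $\wtw$ consist of those $w=\{w_i\}$ for which $g_{iE}=u_j$ and $g_{jE}=u_i$ at the endpoints of every $E\in\E$. The matrix $\widetilde A$ of $\sum_ia_i'$ on $\wtw$ is positive definite. The jump operator is
\[
Bw:=\mu=(\mu_E)_{E\in\E},\qquad \mu_E=(\mu_{iE},\mu_{jE}):=(u_i-g_{jE},\,u_j-g_{iE}).
\]
It maps $\wtw$ onto $\Lambda=\prod_E\Lambda_E$, where $\Lambda_E$ consists of the pairs of traces that vanish at the endpoints of $E$. We identify functions with their nodal vectors. The FETI-DP system of~\cite{DMRX14} is $F\lambda=d$ with $F=B\widetilde A^{-1}B^T$, and hence
\begin{equation}\label{Finv}
\langle F^{-1}\mu,\mu\rangle=\min\Big\{\sum_ia_i'(w_i,w_i):\ w\in\wtw,\ Bw=\mu\Big\}.
\end{equation}

On $E$ put $m:=(\mu_{iE}-\mu_{jE})/2$ and $r:=(\mu_{iE}+\mu_{jE})/2$. For $u\in V_h(\om)$ define
\begin{align*}
\pi_E(u,\mu)&:=\frac1h\int_E\al_E\big(([u]-m)^2+r^2\big),\\
J(u,\mu)&:=\int_\om\al|\na u|^2+\frac1h\int_{\pa\om}\al u^2+\sum_{E\in\E}\pi_E(u,\mu).
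\end{align*}

\begin{lemma}\label{reduce}
If $w\in\wtw$ and $Bw=\mu$, then $\sum_ia_i'(w_i,w_i)\simeq J(u,\mu)$. Moreover,
\[
\langle F^{-1}\mu,\mu\rangle\simeq\min_{u\in V_h(\om)}J(u,\mu).
\]
\end{lemma}
\begin{proof}
We have $u_i-g_{iE}=r+([u]-m)$ and $u_j-g_{jE}=r-([u]-m)$. The squares add up to $2([u]-m)^2+2r^2$, so Lemma~\ref{coerc} gives the first claim. For given $\mu$, each $u\in V_h(\om)$ belongs to exactly one $w\in\wtw$ with $Bw=\mu$. The second claim follows from~\eqref{Finv}.
\end{proof}

For a symmetric positive definite $M$, the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $M^{-1}F$ are the min-max values of the quotient
\[
R_M(\mu):=\frac{\langle M^{-1}\mu,\mu\rangle}{\langle F^{-1}\mu,\mu\rangle}.
\]
For $0\le b<n$, the best condition number that remains after $b$ eigenvalues are discarded is
\[
\kappa_b(M^{-1}F):=\min_{0\le s\le b}\frac{\lambda_{n-b+s}}{\lambda_{1+s}},\qquad\kappa:=\kappa_0 .
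\]

\subsection{Scaled Dirichlet Preconditioners}
By a \emph{scaled Dirichlet preconditioner} we mean a matrix $M_D^{-1}$ with
\[
\langle M_D^{-1}\mu,\mu\rangle=\sum_ia_i'(w_i,w_i),
\]
where $w\in\wtw$ is obtained from $\mu$ as follows. It vanishes at the endpoints of the interior edges. Its values on $E\in\E$ are a linear function of $\mu_E$ alone, chosen so that $Bw=\mu$. Its remaining values minimize the energy. This is the usual matrix $B_DSB_D^T$ with arbitrary, possibly dense, scaling matrices that add up to the identity on each edge. The weights of~\cite{DMRX14}, pointwise weights and deluxe scaling are special cases.

\subsection{Edge Preconditioner}
We define $M_*^{-1}:=\operatorname{diag}(Q_E)_{E\in\E}$ by
\begin{equation}\label{QE}
Q_E(\mu):=\langle Q_E\mu_E,\mu_E\rangle:=\min_{u_i,u_j}\Big\{\int_{\omega_E}\al|\na u|^2+\pi_E(u,\mu)\Big\},
\end{equation}
where no condition is imposed on $\pa\omega_E$. We write $Q(\mu):=\sum_EQ_E(\mu)$. If $Q_E(\mu)=0$, then $r=0$ and $m$ is constant, so $\mu_E=0$. Thus $M_*$ is positive definite. Each subdomain has at most four edges, so Lemma~\ref{reduce} gives
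\begin{equation}\label{easy}
Q(\mu)\le C\langle F^{-1}\mu,\mu\rangle\qquad\text{for all}\quad\mu\in\Lambda .
\end{equation}

To compute $Q_E$, let $T_i$ be the Schur complement of $\int_{\om_i}\al|\na u_i|^2+\frac1{2h}\int_E\al_E(u_i-g_{iE})^2$ onto the unknowns on $\overline E$, and define $T_j$ likewise. Up to the signs in $B$, the matrix $Q_E$ is the parallel sum $T_i(T_i+T_j)^+T_j$ with the rows and columns of the endpoints deleted.

\section{Condition Number Estimate for the Edge Preconditioner}\label{secUp}

Write $\tau\sim\tau'$ if two triangles of $\T$ share a side. For $\psi\in\R^\T$ and a set $\mathcal S$ of triangles, put
\[
|\psi|^2_{\mathcal S}:=\sum_{\tau\sim\tau'\text{ in }\mathcal S}(\psi_\tau-\psi_{\tau'})^2,\qquad
|\psi|^2_{1/\al,\mathcal S}:=\sum_{\tau\sim\tau'\text{ in }\mathcal S}\frac{(\psi_\tau-\psi_{\tau'})^2}{\max(\al_\tau,\al_{\tau'})}.
\]
We identify a region with the set of its triangles and abbreviate $|\psi|_{1/\al}:=|\psi|_{1/\al,\T}$. Let $\T_t:=\{\tau:\al_\tau\le t\}$. The \emph{extension constant} $X_b\in[1,\infty]$ is the infimum of all $X\ge1$ for which some subspace $Y\subset\R^\T$ of codimension at most $b$ has the following property: for all $\psi\in Y$ and $t>0$ there is $\psi^t\in\R^\T$ with
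\begin{equation}\label{ext}
\psi^t=\psi\ \text{ on }\T_t\qquad\text{and}\qquad|\psi^t|_\T^2\le X|\psi|^2_{\T_t}.
\end{equation}
Thus $X_b$ depends on the shapes of the sublevel sets of $\al$. It depends neither on the values of $\al$ nor on the partition.

\begin{theorem}\label{main}
Under the assumptions of Section~\ref{secDG}, the eigenvalues of $M_*^{-1}F$ satisfy $\lambda_n\le C$ and $\lambda_{b+1}\ge c/(X_b\ell^2)$ for $0\le b<n$. In particular,
\begin{equation}\label{bound}
\kappa_b(M_*^{-1}F)\le CX_b\Big(1+\log\frac Hh\Big)^2 .
\end{equation}
In addition, $\kappa(M_*^{-1}F)\le C\chi(H/h)^2$. If $\al\ge\underline\al_i$ in $\om_i$ for every $i$, then $\kappa(M_*^{-1}F)\le C\chi(H/h)\ell$.
\end{theorem}
\begin{proof}
The bound on $\lambda_n$ is~\eqref{easy}. The bound on $\lambda_{b+1}$ follows from Lemma~\ref{key} below and the min-max principle. The last two claims follow from Lemma~\ref{layer}.
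\end{proof}

By an \emph{inclusion medium} we mean a coefficient that equals constants $\al^{(k)}>1$ on pairwise disjoint, closed, connected Lipschitz polygons $A_k\subset\om$, and equals $1$ on the rest $\om_0$ of $\om$. We call the inclusions \emph{$K_0$-regular} if there are pairwise disjoint open sets $U_k\subset\om$ such that each pair $(U_k,A_k)$ is, after rescaling, the image of the concentric discs of radii $2$ and $1$ under a $K_0$-bi-Lipschitz map. Regular inclusions may have different sizes, smaller or larger than $H$.

\begin{corollary}\label{incl}
Let $\al$ be an inclusion medium that satisfies the assumptions of Section~\ref{secDG}.
\begin{itemize}
\item[(i)] If the inclusions are $K_0$-regular, then $\kappa(M_*^{-1}F)\le C(K_0)\,\ell^2$.
\item[(ii)] If each inclusion has perimeter at most $P$, and there are $b<n$ holes in total, then $\kappa_b(M_*^{-1}F)\le C(P/h)^2\ell^2$.
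\end{itemize}
\end{corollary}
\begin{proof}
Combine~\eqref{bound} with Lemma~\ref{geom} below. In case (i), the hypothesis of Lemma~\ref{geom}(i) holds for the two discs with $b_k=0$, by the Sobolev extension theorem and the Poincar\'e inequality on the annulus. It is invariant under rescaling, and a bi-Lipschitz map changes its constant by a factor that depends only on $K_0$.
\end{proof}

We now fix $X$ and $Y$ with property~\eqref{ext}. The first step is a Sobolev inequality with weight $1/\al$. We shall use the standard estimate~\cite[Lemma 4.15]{TW05}
\begin{equation}\label{sob}
(\osc_{\om_i}v)^2\le C\ell\int_{\om_i}|\na v|^2
\end{equation}
for continuous piecewise linear $v$ on either mesh, where $\osc$ is the maximum minus the minimum.

\begin{lemma}\label{wsob}
Let $\tau_E$ be a triangle of $\omega_E$ on which $\al$ is least, and put
\[
s_E(\psi):=\max_{\tau\subset\omega_E}\al_\tau^{-1}(\psi_\tau-\psi_{\tau_E})^2 .
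\]
Then $\sum_Es_E(\psi)\le CX\ell\,|\psi|^2_{1/\al}$ for all $\psi\in Y$.
\end{lemma}
\begin{proof}
Given $\phi\in\R^\T$, assign to each node of $\T|_{\om_i}$ the mean of $\phi$ over the triangles of $\om_i$ around it. These triangles are bounded in number and connected through sides. The resulting piecewise linear function $v$ therefore satisfies
\begin{equation}\label{avg}
\int_{\om_i}|\na v|^2+\sum_{\tau\subset\om_i}\|v-\phi_\tau\|^2_{L^\infty(\tau)}\le C|\phi|^2_{\om_i}.
\end{equation}
Apply~\eqref{sob} in $\om_i$ and $\om_j$, and use one pair of triangles adjacent across $E$. This gives $(\osc_{\omega_E}\phi)^2\le C\ell|\phi|^2_{\omega_E}$.

Let $\tau\subset\omega_E$ and $2^{k-1}<\al_\tau\le2^k$. Then $\psi$ agrees with $\psi^{2^k}$ on both $\tau$ and $\tau_E$. Hence
\[
s_E(\psi)\le C\ell\sum_{k\in\mathbb Z}2^{-k}|\psi^{2^k}|^2_{\omega_E}.
\]
Summing over $E$ and using~\eqref{ext}, we obtain
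\[
\sum_Es_E(\psi)\le CX\ell\sum_k2^{-k}|\psi|^2_{\T_{2^k}}.
\]
A pair $\tau\sim\tau'$ enters the last sum only when $2^k\ge\max(\al_\tau,\al_{\tau'})$. That sum is therefore at most $2|\psi|^2_{1/\al}$.
\end{proof}

The second step glues the minimizers in~\eqref{QE} into one function. Fix $\mu\in\Lambda$. Let $u^E=(u_i^E,u_j^E)$ be the minimizer, which is unique up to a common constant, and let $v^E$ be its subdomainwise nodal interpolant on $\T$. Let $z_E$ be the piecewise linear function on $\T|_E$ which equals $[v^E]$ at the interior nodes and vanishes at the endpoints. It depends linearly on $\mu$. We claim that
\begin{equation}\label{local}
\int_{\omega_E}\al|\na v^E|^2+\sum_{x\in\pa E}\al_E(x)[v^E](x)^2+\frac1h\int_E\al_E\big((z_E-m)^2+r^2\big)\le CQ_E(\mu).
\end{equation}
Indeed, Lemma~\ref{interp} and~\eqref{harm} bound the first term and also $h^{-1}\int_E\al_E([v^E]-m)^2$. Next to an endpoint $x$ there is an interval of length $\simeq h$ on which $[v^E]-m$ is linear and $\al_E$ is constant. Since $m(x)=0$, this bounds the second term. The second term controls $z_E-[v^E]$, and the bound for the third follows.

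For a side $e$ of $\T$ in some $E\in\E$, let $\tau_e$ be the adjacent triangle with the smaller coefficient, ties being broken arbitrarily. Let $\Delta_e$ denote the increment along $e$ in the direction of $E$. Define
\[
\sigma_E(\psi):=-\sum_{e\subset E}\psi_{\tau_e}\Delta_ez_E,\qquad\sigma:=\sum_{E\in\E}\sigma_E .
\]
Each $\sigma_E$ vanishes on constants. Hence there is a unique $\psi^*=\psi^*(\mu)$ with $\sum_\tau\psi^*_\tau=0$ that represents $\sigma$ in the bilinear form of $|\cdot|^2_{1/\al}$. The map $\mu\mapsto\psi^*$ is linear, and $\sigma(\psi^*)=|\psi^*|^2_{1/\al}$.

A \emph{cochain} $\xi$ assigns a number to each oriented side, and changes sign with the orientation. Let $d\xi(\tau)$ be its counterclockwise sum around $\tau$. Then
\begin{equation}\label{parts}
\sum_\tau\psi_\tau\,d\xi(\tau)=\sum_e\xi(e)(\psi_{e^+}-\psi_{e^-}),
\end{equation}
where $e^+$ and $e^-$ are the triangles to the left and right of $e$, and $\psi$ is zero on a missing triangle. Let $v$ be piecewise linear on $\T$ and continuous in each subdomain. We define $\zeta_v(e)$ as the increment of $v$ along $e$. For $e\subset E$ it is taken from the adjacent triangle other than $\tau_e$. The increments of $v|_\tau$ around $\tau$ add up to zero, so $d\zeta_v$ has contributions only from interface sides. Each such side contributes $-\Delta_e[v]$ to $\tau_e$, whether $\tau_e$ lies to its left or to its right. Thus
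\begin{equation}\label{curl}
\sum_\tau\psi_\tau\,d\zeta_v(\tau)=-\sum_E\sum_{e\subset E}\psi_{\tau_e}\Delta_e[v].
\end{equation}
Both identities hold also on $\omega_E$, where $E$ is the only interface.

\begin{lemma}\label{glue}
For every $\mu\in\Lambda$ we have $\langle F^{-1}\mu,\mu\rangle\le C\big(Q(\mu)+|\psi^*(\mu)|^2_{1/\al}\big)$.
\end{lemma}
\begin{proof}
On interior sides put $\xi(e):=(\psi^*_{e^+}-\psi^*_{e^-})/\max(\al_{e^+},\al_{e^-})$, and put $\xi:=0$ on $\pa\om$. By~\eqref{parts}, $\sum_\tau\psi_\tau d\xi(\tau)=\sigma(\psi)$ for all $\psi$.

Let $v^0$ take the values of $z_E$ at the interior nodes of each $E$, on the left side of $E$, and let all its other nodal values be zero. Then $[v^0]=z_E$ on $E$ and $v^0=0$ on $\pa\om$. By~\eqref{curl}, $d(\xi-\zeta_{v^0})=0$. Since $\om$ is simply connected, $\xi-\zeta_{v^0}$ consists of the increments of a continuous piecewise linear function $v^1$. These increments vanish on the connected set $\pa\om$, so we may take $v^1=0$ there. The function $v:=v^0+v^1$ satisfies
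\[
[v]=z_E\ \text{ on }E,\qquad v=0\ \text{ on }\pa\om,\qquad\zeta_v=\xi .
\]

The increment of $v|_\tau$ along a side $e$ of $\tau$ equals $\xi(e)$, except when $e$ is an interface side and $\tau=\tau_e$. In that case it equals $\xi(e)\pm\Delta_ez_E$. By shape regularity,
\[
\int_\om\al|\na v|^2\le C|\psi^*|^2_{1/\al}+C\sum_E\sum_{e\subset E}\al_{\tau_e}(\Delta_ez_E)^2 .
\]
We have $\Delta_ez_E=\Delta_ev_i^E-\Delta_ev_j^E$, up to a term $\pm[v^E](x)$ on the side at an endpoint $x$. Since $\al_{\tau_e}$ is the smaller of the two adjacent coefficients, \eqref{local} bounds the double sum by $CQ(\mu)$.

Finally, let $u\in V_h(\om)$ be the subdomainwise interpolant of $v$. Lemma~\ref{interp}, \eqref{harm} and~\eqref{local} give $J(u,\mu)\le C\int_\om\al|\na v|^2+CQ(\mu)$. Lemma~\ref{reduce} completes the proof.
\end{proof}

The next lemma contains the main estimate.

\begin{lemma}\label{key}
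The subspace $\{\mu\in\Lambda:\psi^*(\mu)\in Y\}$ has codimension at most $b$, and on it
\[
\langle F^{-1}\mu,\mu\rangle\le CX\ell^2Q(\mu).
\]
\end{lemma}
\begin{proof}
The first claim holds because $\psi^*$ is linear in $\mu$. For the second we show that
\begin{equation}\label{sig}
\sigma(\psi)^2\le CX\ell^2\,Q(\mu)\,|\psi|^2_{1/\al}\qquad\text{for all}\quad\psi\in Y.
\end{equation}
The choice $\psi=\psi^*$ then gives $|\psi^*|^2_{1/\al}\le CX\ell^2Q(\mu)$, and Lemma~\ref{glue} applies.

Fix $E$. On $\omega_E$ the function
\[
\rho(x):=\frac{\dist(x,\pa\omega_E)}{\dist(x,\pa\omega_E)+\dist(x,E)}
\]
has values in $[0,1]$ and satisfies $|\na\rho|\le C/\dist(x,\pa E)$. For $\tau\subset\omega_E$ put $\vartheta_\tau:=\rho(x_\tau)$. Here $x_\tau$ is the midpoint of a side of $\tau$ on $E$ if there is one, otherwise the midpoint of a side on $\pa\omega_E$ if there is one, and otherwise the barycenter. Extend $\vartheta$ by zero. Then $\vartheta=1$ on all triangles with a side on $E$. Only boundedly many sides lie within distance $Ch$ of $\pa E$, so
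\begin{equation}\label{cut}
\sum_{e\subset\overline\omega_E}(\vartheta_{e^+}-\vartheta_{e^-})^2\le C+C\int_h^{CH}\frac{dt}t\le C\ell .
\end{equation}

Let $\phi:=\vartheta\,(\psi-\psi_{\tau_E})$. Since $\sigma_E$ vanishes on constants, $\sigma_E(\psi)=\sigma_E(\phi)$. We replace $z_E$ by $[v^E]$ and use~\eqref{parts} and~\eqref{curl} on $\omega_E$. This gives
\[
\sigma_E(\psi)=\sum_{e\subset\overline\omega_E}\zeta_{v^E}(e)(\phi_{e^+}-\phi_{e^-})+\sum_{x\in\pa E}\pm[v^E](x)\,\phi_{\tau_{e(x)}},
\]
where $e(x)$ is the side on $E$ that ends at $x$. By~\eqref{harm} and~\eqref{local}, the square of the second sum is at most $CQ_E(\mu)s_E(\psi)$.

Let $a_e$ be the largest coefficient among the triangles of $\omega_E$ that have $e$ as a side. By construction, $\zeta_{v^E}(e)$ is an increment of $v^E$ on a triangle with coefficient $a_e$. Hence $\sum_ea_e\zeta_{v^E}(e)^2\le CQ_E(\mu)$. On a side interior to $\omega_E$,
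\[
\phi_{e^+}-\phi_{e^-}=\vartheta_{e^+}(\psi_{e^+}-\psi_{e^-})+(\vartheta_{e^+}-\vartheta_{e^-})(\psi_{e^-}-\psi_{\tau_E}).
\]
On a side in $\pa\omega_E$, oriented so that $e^-\subset\omega_E$, only the second term is present. With~\eqref{cut} we obtain
\[
\sum_{e\subset\overline\omega_E}a_e^{-1}(\phi_{e^+}-\phi_{e^-})^2\le2|\psi|^2_{1/\al,\omega_E}+C\ell\,s_E(\psi).
\]
The Cauchy--Schwarz inequality now yields
\[
\sigma_E(\psi)^2\le CQ_E(\mu)\big(|\psi|^2_{1/\al,\omega_E}+\ell\,s_E(\psi)\big).
\]
A second application of that inequality to the sum over $E$, together with Lemma~\ref{wsob}, proves~\eqref{sig}.
\end{proof}

The boundary layer bounds follow from the cut-off argument of~\cite{PS08,DMRX14}.

\begin{lemma}\label{layer}
For all $\mu\in\Lambda$ we have $\langle F^{-1}\mu,\mu\rangle\le C\chi(H/h)\beta\,Q(\mu)$ with $\beta=H/h$. If $\al\ge\underline\al_i$ in $\om_i$ for every $i$, this holds with $\beta=\ell$.
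\end{lemma}
\begin{proof}
Fix $E$ and put $a:=\min(\underline\al_i,\underline\al_j)$. Then $a\le\al_E$ and $\min(\overline\al_i,\overline\al_j)\le\chi a$. We have $a(\osc_E[u^E])^2\le C\beta Q_E(\mu)$. In the first case this follows by summing the increments of $u_i^E$ and $u_j^E$ along $E$, and in the second from~\eqref{sob}. Since $\mu_{iE}=m+r$, we also have
\[
ah^{-1}\|\mu_{iE}-[u^E]\|^2_{L^2(E)}\le2Q_E(\mu).
\]
Let $y$ be any value of $[u^E]$. The inverse inequality on each segment of $\T_h(\om_i)|_E$ gives $a\|\mu_{iE}-y\|^2_{L^\infty(E)}\le C\beta Q_E(\mu)$. As $\mu_{iE}$ vanishes on $\pa E$, it follows that $a\|\mu_{iE}\|^2_{L^\infty(E)}\le C\beta Q_E(\mu)$. The same holds for $\mu_{jE}$.

On each $E$ choose the side $k\in\{i,j\}$ with the smaller $\overline\al_k$, and give $u_k$ the nodal values $\mu_{kE}$ there. Let all other nodal values of $u$ be zero. Then $[u]-m=\pm r$ on $E$. The edge $E$ therefore contributes at most
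\[
2Q_E(\mu)+C\overline\al_k(H/h)\|\mu_{kE}\|^2_{L^\infty(E)}\le C\chi(H/h)\beta\,Q_E(\mu)
\]
to $J(u,\mu)$. Now apply Lemma~\ref{reduce}.
\end{proof}

It remains to bound the extension constant.

\begin{lemma}\label{geom}
Let $\al$ be an inclusion medium.
\begin{itemize}
\item[(i)] Let $U_k\supset A_k$ be pairwise disjoint open subsets of $\om$, and let $K\ge1$. Suppose that every $v\in H^1(U_k\setminus A_k)$ which satisfies $b_k$ given linear conditions has an extension to $H^1(U_k)$ with
\[
\int_{A_k}|\na v|^2\le K\int_{U_k\setminus A_k}|\na v|^2 .
\]
Then $X_b\le CK$ for $b=\sum_kb_k$.
\item[(ii)] If each $A_k$ has perimeter at most $P$, and there are $b$ holes in total, then $X_b\le C(P/h)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
It suffices to construct $\psi^1$, the extension from $\T_1=\om_0$. For $t<1$ take $\psi^t=0$. For $t>1$ take $\psi^t=\psi$ on $\T_t$ and $\psi^t=\psi^1$ elsewhere. Different inclusions are not adjacent, so $|\psi^t|^2_\T\le|\psi|^2_{\T_t}+|\psi^1|^2_\T$. Note also that the triangles of $\om_0$ around any node are connected through sides.

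(i) Averaging $\psi$ over these triangles gives a function $v\in H^1(\om_0)$ that depends linearly on $\psi$ and satisfies the analogue of~\eqref{avg} on $\om_0$. Let $Y$ be defined by the $b$ conditions on $v$. For $\psi\in Y$, extend $v$ to all the inclusions, and let $\psi^1_\tau$ be the mean of $v$ over $\tau$ whenever $\tau$ lies in an inclusion. The means of $v$ over adjacent triangles differ by at most $C\|\na v\|_{L^2(\tau\cup\tau')}$. Hence $|\psi^1|_\T^2\le CK|\psi|^2_{\om_0}$.

(ii) The triangles of $\om_0$ that touch a given boundary curve of $A_k$ form a \emph{collar}. It is connected through sides and has at most $CP/h$ elements. Choose one triangle in each collar. Let $Y$ consist of those $\psi$ which, for each $k$, take a common value $y_k$ on the chosen triangles of $A_k$. This is one condition per hole. Put $\psi^1:=y_k$ on $A_k$. There are at most $CP/h$ sides in $\pa A_k$. The squared jump of $\psi^1$ across one of them is at most $C(P/h)|\psi|^2_{\mathcal S}$, where $\mathcal S$ is its collar. A triangle lies in at most three collars, and the claim follows.
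\end{proof}

\section{Examples and Lower Bounds}\label{secLow}

In this section the meshes match, and $\al$ takes the two values $1$ and $\hal>1$. In the examples, $\om=(0,4p)\times(0,2q)$ is divided into $N=8pq$ unit squares. The fine mesh is the uniform mesh of right triangles with legs $h$, where $1/h$ is a multiple of $8$, and of $8k$ in part (i) below. We call a symmetric positive definite $M$ \emph{local} if the block $(E,E')$ of $M^{-1}$ vanishes whenever $\dist(E,E')\ge2$. Its entries may depend on the whole coefficient in any way. Both $M_*$ and all scaled Dirichlet preconditioners are local.

\begin{theorem}\label{lower}
In this setting there are inclusion media with the following properties, for every $\hal>1$.
\begin{itemize}
\item[(i)] For each $k\ge1$, there is one with $X_0\le Ck^2$ such that, for every scaled Dirichlet preconditioner, at least $kN/8$ eigenvalues of $M_D^{-1}F$ are at least $c\hal/k^2$. If the scaling on each edge depends only on the coefficient in the two adjacent subdomains, then at least $kN/8$ eigenvalues remain bounded as $\hal\to\infty$.
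\item[(ii)] There is one with $b=N/4$ holes and $X_b\le C$ such that $\kappa_{b-1}(M^{-1}F)\ge c\hal$ for every local $M$.
\item[(iii)] For each integer $1\le L\le p/2$, there is one with $X_0\le CL^2$ such that $\kappa(M^{-1}F)\ge c\min(L^2,\hal)$ for every local $M$.
\end{itemize}
\end{theorem}
\begin{proof}
The three media are given in Examples~\ref{bars}, \ref{rings} and~\ref{long}, and each is analyzed after its definition.
\end{proof}

By a \emph{block} we mean one of the translates of $(0,4)\times(0,1)$ that tile $\om$, and we use local coordinates in it. On a vertical edge, $\om_i$ is the subdomain on the left. To \emph{prescribe the jump} $\varphi(y)$ there means to take $\mu_E=(\varphi,-\varphi)$, so that $m=\varphi$ and $r=0$. On edges that are not mentioned, $\mu_E=0$.

\begin{example}[Bars]\label{bars}
Let $I_l$ be the middle half of $[(l-1)/k,l/k]$. In every second row of subdomains, each block contains the $k$ inclusions $[\frac12,\frac72]\times I_l$, $1\le l\le k$. The other rows contain none.
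\end{example}

Take $U=(0,4)\times((l-1)/k,l/k)$ in Lemma~\ref{geom}(i). Stretching $y$ by the factor $k$ gives a fixed pair of rectangles, and it changes Dirichlet integrals by factors between $1/k$ and $k$. Hence $X_0\le Ck^2$. For $k=1$ the inclusions are $K_0$-regular with an absolute constant $K_0$.

Let $\varphi_l$ be the trapezoidal function which equals $1$ on $I_l$ and has support $[(l-1)/k,l/k]$. In each of the $N/8$ occupied blocks, prescribe a jump $\varphi=\sum_l\gamma_l\varphi_l$ on the edge $x=2$. The coefficients form a vector $\gamma\in\R^{kN/8}$. In each such block let $u$ interpolate $\min(2x,1)\varphi(y)$ for $x<2$, and put $u=0$ elsewhere. This function has the prescribed jumps, and its gradient vanishes on the bars. Therefore
\[
\langle F^{-1}\mu,\mu\rangle\le CJ(u,\mu)\le Ck|\gamma|^2 .
\]

Now let $u$ belong to the element $w$ that defines $\langle M_D^{-1}\mu,\mu\rangle$. Its traces vanish on the edges $x=1$ and $x=3$. For $y\in I_l$ we thus have
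\[
\gamma_l=(m-[u])(2,y)+\int_1^2\pa_xu\,dx+\int_2^3\pa_xu\,dx .
\]
Square this identity, integrate over $I_l$, and sum over all bars. Since $\al=\al_E=\hal$ on the bars and $h\le1$, we find
\[
\hal|\gamma|^2/k\le CJ(u,\mu)\le C\langle M_D^{-1}\mu,\mu\rangle .
\]
So $R_{M_D}\ge c\hal/k^2$ on a space of dimension $kN/8$.

Consider next the jumps supported on vertical edges of the empty rows. They form a space of dimension at least $kN/8$. Under the additional hypothesis in (i), $\langle M_D^{-1}\mu,\mu\rangle$ does not depend on $\hal$ on this space, while $J$ is nondecreasing in $\hal$. Hence $R_{M_D}$ stays bounded there, and (i) is proved.

It follows that fewer than $kN/8$ linear constraints on the jumps cannot bring the maximum of $R_{M_D}$ below $c\hal/k^2$. For $k=1/(8h)$ this is a fixed fraction of all the multipliers. On the same medium, $\kappa(M_*^{-1}F)\le Ck^2\ell^2$ without any additional constraint.

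\begin{example}[Rings]\label{rings}
Each of the $b=N/4$ blocks contains the inclusion
\[
\big([\tfrac14,\tfrac{15}4]\times[\tfrac18,\tfrac78]\big)\setminus\big((\tfrac12,\tfrac72)\times(\tfrac38,\tfrac58)\big).
\]
\end{example}

Apply Lemma~\ref{geom}(i) with $U$ equal to the block. We impose the single condition that $v$ has the same mean on the two components of the complement of the ring. The Poincar\'e inequality and the extension theorem then give $X_b\le C$.

Let $\varphi$ be the trapezoidal function which equals $1$ on $[\frac18,\frac38]$ and has support $[0,\frac12]$. For $\gamma\in\R^b$ define $\mu^\pm(\gamma)$ by prescribing, in the $l$th block, the jump $\gamma_l\varphi$ on $x=1$ and the jump $\pm\gamma_l\varphi$ on $x=3$. An edge of the first kind and an edge of the second kind are at distance at least $2$. For every local $M$, therefore,
\begin{equation}\label{flip}
\langle M^{-1}\mu^+,\mu^+\rangle=\langle M^{-1}\mu^-,\mu^-\rangle .
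\end{equation}

The function which equals $-\gamma_l\varphi(y)$ for $1<x<3$ in the $l$th block, and vanishes elsewhere, has the jumps $\mu^-$. Its gradient vanishes on the rings, so $\langle F^{-1}\mu^-,\mu^-\rangle\le C|\gamma|^2$.

For $\mu^+$, take any $u\in V_h(\om)$ and follow it around the boundary of
\[
[\tfrac14+s,\tfrac{15}4-s]\times[\tfrac18+s,\tfrac78-s],\qquad0<s<\tfrac14 .
\]
This curve lies in the ring and crosses the interfaces six times. The signed sum of the values of $m$ at the crossings is $2\gamma_l$. Hence $2\gamma_l$ equals the integral of the tangential derivative of $u$ plus a signed sum of six values of $m-[u]$. Squaring, integrating over $s$ and summing over $l$ gives $\hal|\gamma|^2\le CJ(u,\mu^+)$. With~\eqref{flip} we conclude that
\[
R_M(\mu^-(\gamma))\ge c\hal\,R_M(\mu^+(\gamma))\qquad\text{for all}\quad\gamma\ne0 .
\]

Let $\theta^\pm_1\le\dots\le\theta_b^\pm$ be the min-max values of $R_M$ on $\mu^\pm(\R^b)$. The last inequality and eigenvalue interlacing give
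\[
\lambda_{n-b+s}\ge\theta_s^-\ge c\hal\,\theta_s^+\ge c\hal\,\lambda_s\qquad(1\le s\le b).
\]
This proves (ii). Since $\kappa_b(M_*^{-1}F)\le C\ell^2$ by Theorem~\ref{main}, the count of one eigenvalue per hole is exact in this example.

\begin{example}[Long bars]\label{long}
The only inclusions are $[L,7L]\times I$ and $[L,7L]\times I'$, where $I=[\frac18,\frac38]$ and $I'=[\frac58,\frac78]$.
\end{example}

Apply Lemma~\ref{geom}(i) with the sets $(0,8L)\times(0,\frac12)$ and $(0,8L)\times(\frac12,1)$. Compressing $x$ by the factor $L$ shows, as before, that $X_0\le CL^2$.

Let $\varphi$ be as in the last example, and let $x_s:=2L+2s$ for $0\le s<2L$. Define $\mu^\pm$ by prescribing the jump $(\pm1)^s\varphi$ on $\{x_s\}\times(0,1)$. Then~\eqref{flip} holds again. The function which equals $-\varphi(y)$ for $x_{2s}<x<x_{2s+1}$, $0\le s<L$, and vanishes elsewhere shows that $\langle F^{-1}\mu^-,\mu^-\rangle\le CL$.

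Take any $u\in V_h(\om)$ and write $J:=J(u,\mu^+)$. Let $g(x)$ be the mean of $u(x,\cdot)$ over $I$ minus its mean over $I'$. For an integer $x$, let $\epsilon_x=1$ if $x$ is one of the $x_s$, and let $\epsilon_x=0$ otherwise. By the Cauchy--Schwarz inequality,
\[
\int_L^{7L}g^2+\hal\int_L^{7L}(g')^2+\hal\sum_{x\in\mathbb Z,\ L<x<7L}([g](x)-\epsilon_x)^2\le CJ .
\]
Let $\rho$ be the trapezoidal function which equals $1$ on $[2L,6L]$ and has support $[L,7L]$. Integration over the unit intervals gives
\[
\sum_{x\in\mathbb Z}\rho(x)[g](x)=\int_L^{7L}(\rho'g+\rho g').
\]
Since $\sum_x\rho(x)\epsilon_x=2L$, we obtain
\[
2L\le C\big(L^{-1/2}+(L/\hal)^{1/2}\big)J^{1/2}.
\]
Thus $\langle F^{-1}\mu^+,\mu^+\rangle\ge cL\min(L^2,\hal)$, and~\eqref{flip} proves (iii).

\medskip
We close by showing that, for preconditioners with one block per edge, loops such as those of Example~\ref{rings} are the only obstruction in a large class of two-valued media. Fix any partition as in Section~\ref{secDG}, matching meshes, and the set of triangles on which $\al=\hal$. Call these triangles \emph{conductive}, and regard triangles and their sides as closed sets. A \emph{piece} is a connected component of the union of the conductive triangles of one subdomain. A \emph{contact} is a connected component of the union of those sides on one edge $E\in\E$ which lie between two conductive triangles. Each contact joins two pieces. The \emph{contact graph} $G$ has the pieces as its vertices and the contacts as its arcs.

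\begin{theorem}\label{dich}
Suppose that no conductive triangle meets $\pa\om$ or contains a subdomain vertex.
\begin{itemize}
\item[(i)] If every simple cycle of $G$ has all its arcs on a single edge, then $\kappa(M_*^{-1}F)\le C'$ for all $\hal>1$.
\item[(ii)] Otherwise $\kappa(M^{-1}F)\ge c'\hal$ for all $\hal>1$ and every symmetric positive definite $M$ with one block per edge.
\end{itemize}
Here $c',C'>0$ may depend on the meshes and on the conductive set, but not on $\hal$ or $M$.
\end{theorem}
\begin{proof}
In this proof the constants may depend on the same data as $c'$ and $C'$. Let $J^1$ be the form $J$ for $\al\equiv1$. Let $J^c$ consist of the same integrals, restricted to the pieces and contacts. We have $\al_E=\hal$ on the contacts and $1\le\al_E\le2$ elsewhere. Hence $J\simeq J^1+\hal J^c$, and $J^1$ is positive definite in $(u,\mu)$. Let $Z$ be the space of all $\mu$ with $J^c(u,\mu)=0$ for some $u$. Since the dimension is fixed,
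\begin{equation}\label{limit}
\langle F^{-1}\mu,\mu\rangle\simeq|\mu|^2+\hal\dist(\mu,Z)^2 .
\end{equation}
For the lower bound, note that $\min_uJ^c(u,\cdot)$ is a quadratic form with kernel $Z$. For the upper bound, let $\mu_Z$ be the orthogonal projection of $\mu$ onto $Z$, and choose $u$ linearly in $\mu_Z$ with $J^c(u,\mu_Z)=0$. The same argument applied to~\eqref{QE} gives
\[
Q_E(\mu)\simeq|\mu_E|^2+\hal\dist(\mu_E,Z_E)^2,
\]
where $Z_E$ is defined by the pieces in $\omega_E$ and the contacts on $E$.

The equation $J^c(u,\mu)=0$ says that $u$ is constant on each piece, and that $r=0$ and $m=[u]$ on each contact. Thus $\mu\in Z$ if and only if $r=0$ and $m$ is constant on each contact, and these constants have signed sum zero around every simple cycle of $G$. The space $Z_E$ has the same description, with only the contacts on $E$. In case (i), therefore, $Z=\prod_EZ_E$, and the claim follows.

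In case (ii) there are a simple cycle, an edge $E$, and a piece on the cycle at which exactly one of the two arcs of the cycle lies on $E$. Let $u$ equal $1$ on that piece and $0$ on all other pieces. The contacts are pairwise disjoint and avoid the endpoints of the edges. So there is $\mu\in\Lambda$ with $r=0$, and with $m=[u]$ on all contacts. Then $\mu\in Z$. Let $\mu'$ be obtained by changing the sign of $\mu_E$. Its signed sum around the cycle is $\pm2$, so $\mu'\notin Z$. A matrix with one block per edge satisfies $\langle M^{-1}\mu,\mu\rangle=\langle M^{-1}\mu',\mu'\rangle$. By~\eqref{limit},
\[
\kappa(M^{-1}F)\ge\frac{R_M(\mu)}{R_M(\mu')}=\frac{\langle F^{-1}\mu',\mu'\rangle}{\langle F^{-1}\mu,\mu\rangle}\ge c'\hal .\qedhere
\]
\end{proof}

\end{document}
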